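# A Model Order Threshold for Estimating the Long Memory Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the order of a Gaussian fractional exponential (FEXP) model may grow with the sample size $n$, when its coefficients are not required to decay, before the memory parameter can no longer be estimated. Suppose that the parameters are drawn from the hierarchical prior of Holan, McElroy and Chakraborty (2009), with inverse gamma shape greater than one. Then the critical value of the maximum order is $(n\log n)^{2/3}$, up to powers of $\log\log n$. Below it, the Bayes risk of the posterior mean tends to zero. Above it, the posterior distribution of the memory parameter converges to its prior in total variation. For coefficients bounded by one, the minimax threshold is $(n\log n)^{1/2}$, again up to powers of $\log\log n$. Both thresholds lie far below the order $n$ suggested by the Whittle approximation. The cause is spectral leakage, which the exact likelihood cannot remove.

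**Keywords:** Bayes risk; Christoffel function; FEXP; hierarchical Bayes; long-range dependence; minimax lower bound; spectral leakage

## 1 Introduction

Estimates of long memory are sensitive to the model used for the short memory part of a series. A common safeguard is to allow many short memory parameters and let the data decide among them. It is therefore useful to know how many such parameters a series of given length can support.

We study a stationary Gaussian series with unknown mean $\mu$ and spectral density

$$f(\lambda)=|1-e^{i\lambda}|^{-2d}\exp\Big\{\sum_{k=0}^m b_k\cos k\lambda\Big\},\qquad 0\le d<1/2. \tag{1}$$

This is the FEXP model of Beran (1993). Holan et al. (2009) give $m$ a uniform prior on $\{1,\dots,M\}$, give every coefficient the same normal–inverse gamma prior, and use the exact likelihood. Their Theorem 1 asserts consistency of the posterior mean of $d$ when $M$ is fixed. We ask how large $M$ can be.

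The usual calculation suggests that any $M=o(n)$ will do. Under the Whittle approximation, the efficient information for $d$ is $n\sum_{k>m}k^{-2}\sim n/m$, whatever the values of the coefficients. Variances of order $m/n$ have been established for broadband regression estimators when the short memory factor is fixed and smooth (Moulines and Soulier 1999; Hurvich and Brodsky 2001). Minimax rates over smoothness classes are due to Giraitis et al. (1997) and Iouditsky et al. (2001).

On the Bayesian side, Rousseau et al. (2012) prove consistency with unbounded order under the exact likelihood, and Kruijer and Rousseau (2013) obtain rates and a Bernstein–von Mises theorem for $d$. Their FEXP priors are supported on Sobolev balls, which keep the short memory factor between fixed positive constants. Identically distributed coefficients leave every such ball as $m$ grows, so these results do not cover the prior of Holan et al. (2009).

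Two negative results are closer in spirit to ours. Pötscher (2002) shows that $d$ has no uniformly consistent estimator when the class of short memory factors is too rich. Dahlhaus (1988) lets spectral peaks sharpen with $n$ and shows that leakage then damages untapered estimators. Neither gives a critical order, and we know of no earlier result that does so for non-decaying coefficients.

We locate the critical order up to powers of $\log\log n$. It is $(n\log n)^{2/3}$ when the parameters are drawn from the hierarchical prior with finite coefficient variance (Theorem 1). It is $(n\log n)^{1/2}$ in the worst case over $|b_k|\le1$ (Theorem 2). In both cases the transition is from consistent estimation to no improvement over ignoring the data. The lower bounds apply to all estimators.

Section 2 describes the model and the information in its exact likelihood. Section 3 constructs an estimator that works up to the thresholds. Section 4 states the Bayesian result, Section 5 treats bounded coefficients through an explicit example, and Section 6 concludes. The proofs are in the appendices.

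## 2 Hierarchical Bayesian FEXP Model of Growing Order

### 2.1 Notation and Priors

Write $\langle r\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}r(\lambda)\,\mathrm d\lambda$, and put

$$\Lambda(\lambda)=-2\log|1-e^{i\lambda}|,\qquad g(\lambda)=\sum_{k=1}^m b_k\cos k\lambda .$$

Thus $f=\exp(d\Lambda+b_0+g)$. The sample $x^{(n)}=(x_1,\dots,x_n)'$ has covariance matrix $\Sigma(f)$, where $\Sigma_{jk}(f)=\langle fe^{i(j-k)\lambda}\rangle$.

**Assumption P.** The variables $d$, $\mu$ and $(m,b_0,\dots,b_m)$ are independent. The prior $\Pi$ of $d$ is a fixed distribution on $[0,1/2)$, and the prior of $\mu$ is proper. The order $m$ is either uniform on $\{1,\dots,M\}$ or equal to $M$, where $M=M_n$. Given $m$, the $b_k$ are i.i.d. with a fixed density $p$. This density is even, positive and twice continuously differentiable, it has a finite moment of order $2+\delta$ for some $\delta\in(0,1]$, and $\psi=-p'/p$ has a bounded derivative.

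If $b_k\mid\sigma_k^2\sim\mathcal N(0,\sigma_k^2)$ and $\sigma_k^2\sim IG(\alpha,\beta)$, then $p(b)\propto(\beta+b^2/2)^{-\alpha-1/2}$. The assumption then holds for every $\alpha>1$, including the value $\alpha=2.333$ used by Holan et al. (2009). It also holds for centered Gaussian coefficients.

The letters $c$ and $C$ denote positive constants that depend at most on $p$. We write $\|\cdot\|$ for the supremum norm. We often use Bernstein's inequality $\|T'\|\le m\|T\|$ for trigonometric polynomials $T$ of degree at most $m$.

### 2.2 Information in the Exact Likelihood

Let $\Sigma=\Sigma(f)$ and $\mathbf y=x^{(n)}-\mu\underline 1$. When $\log f$ moves in the direction of an even function $r$, the score is

$$S(r)=\tfrac12\big\{\mathbf y'\Sigma^{-1}\Sigma(rf)\Sigma^{-1}\mathbf y-\operatorname{tr}\Sigma^{-1}\Sigma(rf)\big\}.$$

This is linear in $r$. The score for $d$ is $S(\Lambda)$, and the score for $b_k$ is $S(\cos k\lambda)$. Define

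$$K(\lambda)=f(\lambda)\,\sup\Big\{|P(\lambda)|^2:\ P(\lambda)=\sum_{j=0}^{n-1}c_je^{ij\lambda},\ \langle|P|^2f\rangle=1\Big\},$$

which is $f$ divided by its Christoffel function. Multiplying $f$ by a constant leaves $K$ unchanged.

**Lemma 1.** *We have $\langle K\rangle=n$. If $\langle r^2f\rangle<\infty$, then $E\,S(r)^2\le\frac12\langle r^2K\rangle$.*

Whittle's formula for the information is this bound with $K$ replaced by the constant $n$. The next lemma shows that $K$ is instead exponentially small at frequencies surrounded by much higher peaks.

**Lemma 2.** *There is an absolute constant $C_*$ with the following property. Let $f\propto\exp(d\Lambda+g)$, where $0\le d<1/2$ and $g$ is any even continuous periodic function with $\|g\|\le G$. Let $1/n\le w\le a\le1$ and*

$$D\ge C_*\{na\log(ea/w)+\log 2n\}.$$

*Fix $\lambda\notin2\pi\mathbb Z$. Suppose that, whenever $|x-\lambda|\le4G^2/(n^2a)$, the interval $[x-3a,x+3a]$ contains an interval of length $w$ on which $g\ge g(\lambda)+2D$. Then $K(\lambda)\le e^{d\Lambda(\lambda)-D}$.*

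### 2.3 Polynomial Approximation of the Pole

For integers $N\ge2$ and $q\ge1$, let

$$\omega_{N,q}(\lambda)=\Big|\frac1N\sum_{j=0}^{N-1}e^{ij\lambda}\Big|^{2q}.$$

This is an even trigonometric polynomial of degree $q(N-1)$, with $0\le\omega_{N,q}\le\omega_{N,q}(0)=1$. It satisfies

$$\omega_{N,q}\le2^{-q}\ \text{ on }\ \frac\pi N\le|\lambda|\le\pi,\qquad cqN^2\le-(\log\omega_{N,q})''\le CqN^2\ \text{ on }\ |\lambda|\le\frac\pi N. \tag{2}$$

The first bound follows from $N\sin(\pi/2N)\ge\sqrt2$. The second follows from the identity $-(\log\omega_{N,q})''=\frac q2\sum_{j=1}^{N-1}\sin^{-2}(\lambda/2-\pi j/N)$.

For large $m$, take $q=\lceil15\log m\rceil$ and $N=\lfloor m/(2q)\rfloor$. Call the resulting window $\omega_m$, and put $h_m=\pi/N\asymp(\log m)/m$. For $|\lambda|\le\pi$, define

$$\Lambda_m(\lambda)=\Lambda(\lambda)-\int_{|\lambda|}^{\pi}\cot(x/2)\,\omega_m(x)\,\mathrm dx .$$

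**Lemma 3.** *For large $m$, the function $\Lambda_m$ is an even trigonometric polynomial of degree at most $m/2$, and its coefficients of $\cos k\lambda$, $k\ge1$, are at most $3$ in absolute value. Moreover,*

$$\langle\Lambda_m^2\rangle\le C,\qquad\|\Lambda_m\|\le C\sqrt m,\qquad 0\le\Lambda-\Lambda_m\le\Lambda+\log4,$$

*and $\Lambda-\Lambda_m\le m^{-9}$ on $h_m\le|\lambda|\le\pi$.*

Outside $[-h_m,h_m]$, a change in $d$ can therefore be imitated almost exactly by a change in the coefficients.

## 3 Estimation

To bound the Bayes risk from above, it suffices to exhibit one good estimator. Ours measures $f$ near its local peaks and recovers $d$ by analytic continuation.

Let $L=\lceil\log n\rceil$, and let the integers $H$ and $M$ satisfy

$$n^{1/4}\le H\le M,\qquad n\le HM\le\frac{2n\log n}{(\log\log n)^2}. \tag{3}$$

Let $\mathcal F_n(H,M)$ be the set of densities (1) of order at most $M$ for which

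$$\|g\|\le HL,\qquad |g(\lambda)|\le H\ \text{ for }|\lambda|\le L^4/M .$$

The values of $d\in[0,1/2)$ and $b_0$ are unrestricted.

With a large absolute integer $C_1$, fixed in Appendix B, set

$$q=C_1H,\quad q'=qL,\quad N=\Big\lfloor\frac n{8q}\Big\rfloor,\quad N'=\Big\lfloor\frac n{8q'}\Big\rfloor,\quad h=\frac\pi N,\quad W=\omega_{N,q}\,\omega_{N',q'} .$$

For $y\in[2h,L^3/M]$, define

$$F_y(\lambda)=W(\lambda-y)\,|1-e^{i\lambda}|^2f(\lambda).$$

The factor multiplying $f$ has the form $|\sum_{0\le j\le n/4+1}c_je^{ij\lambda}|^2$ with $\sum c_j=0$. Hence $Z_t=\sum_jc_jx_{t+j}$ has mean zero, whatever $\mu$ is, and spectral density $F_y$. Let $\mathcal Y$ be a grid of mesh $n^{-2}$ in $[2h,L^3/M]$.

**Step 1:** For each $y\in\mathcal Y$, compute $\hat\gamma_j=n_0^{-1}\sum_{t=1}^{n_0}Z_{t+j}\overline{Z_t}$ for $0\le j<J$, where $n_0=\lfloor n/2\rfloor$ and $J=\lceil n^{0.94}\rceil$. Put $\hat\gamma_{-j}=\overline{\hat\gamma_j}$.

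**Step 2:** Form $\widehat F_y(\lambda)=\sum_{|j|<J}(1-|j|/J)\hat\gamma_je^{-ij\lambda}$.

**Step 3:** Call $f\in\mathcal F_n(H,M)$ *compatible* if $\|\widehat F_y-F_y\|<n^{-1/50}\|F_y\|$ for all $y\in\mathcal Y$. Let $\widetilde d$ be the infimum of $d$ over the compatible densities, or $1/4$ if there are none.

The infimum may be taken over a countable dense set of parameters, so $\widetilde d$ is measurable.

**Proposition 1.** *Under (3), for large $n$, we have $E(\widetilde d-d)^2\le Cn^{-1/30}$ uniformly over $f\in\mathcal F_n(H,M)$ and $\mu\in\mathbb R$.*

## 4 Asymptotic Properties

Let $\widehat d$ be the posterior mean and $\Pi(\cdot\mid x^{(n)})$ the marginal posterior of $d$, both computed from the exact likelihood. Expectations in the next theorem refer to the joint law of the parameters and the data.

**Theorem 1.** *Suppose that Assumption P holds and $n\to\infty$.*

*(a) If $M\le(n\log n)^{2/3}(\log\log n)^{-2}$, then $E(\widehat d-d)^2\to0$.*

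*(b) If $M\ge(n\log n)^{2/3}(\log\log n)^{6}$, then*

$$E\,\big\|\Pi(\cdot\mid x^{(n)})-\Pi\big\|_{TV}\to0 .$$

*In particular, $E(\widehat d-d)^2$ tends to the prior variance of $d$.*

Part (b) rests on the following bound, in which the order and the mean are known.

**Proposition 2.** *Fix $m$ and $\mu$. Let $P_d$ be the law of $x^{(n)}$ after $b_0,\dots,b_m$ have been integrated out under the density $p$ of Assumption P. If $m$ is large and*

$$n\le\frac{m^{3/2}}{\log m\,(\log\log m)^8},$$

*then $\|P_d-P_{d'}\|_{TV}\le C/\log\log m$ for all $d,d'\in[0,\frac12-\frac1m]$.*

**Remark 1.** A heuristic explains the thresholds. A filter of length $n$ can attenuate a frequency at distance $x$ by about $e^{-nx}$. Peaks of height $H$ in $\log f$ therefore hide bands of width about $H/n$. By Lemma 3, the pole is lost once a band of width $(\log m)/m$ is hidden. The balance is $Hm\approx n\log n$. Random coefficients give $H\approx\sqrt m$, and the worst bounded coefficients give $H\approx m$.

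**Remark 2.** Hiding the pole does not suffice for part (b). The combinations $b_k+2d/k$ would still carry information about $d$ if they could be estimated. The proof offsets a change in $d$ only near the peaks that are visible. This adjustment depends on the coefficients, and it is small enough to leave their prior almost unchanged.

## 5 Case Study: Bounded Coefficients

Let $\mathcal R(n,M)$ be the minimax mean squared error for $d$ in model (1) with $m=M$. The supremum is over $d\in[0,1/2)$, real $\mu$ and $b_0$, and $|b_k|\le1$ for $1\le k\le M$. The constant estimator $1/4$ shows that $\mathcal R(n,M)\le1/16$.

**Theorem 2.** *Let $n\to\infty$.*

*(a) If $M\le(n\log n)^{1/2}(\log\log n)^{-1}$, then $\mathcal R(n,M)=O(n^{-1/30})$.*

*(b) If $M\ge(n\log n)^{1/2}(\log\log n)^{2}$, then $\mathcal R(n,M)\to1/16$.*

The example behind part (b) is explicit. Take $M=\lceil(n\log n)^{1/2}(\log\log n)^2\rceil$, $R=\lceil(\log\log M)^{2.8}\rceil$ and $a=2h_M$, and set

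$$f_d=\exp\big\{d\Lambda+g_*-(d-\tfrac14)\Lambda_M\big\},\qquad g_*(\lambda)=\frac M{16R}\sum_{1\le|j|\le R}\omega_{M,1}(\lambda-ja). \tag{4}$$

The function $g_*$ places a short row of peaks on each side of the origin. We show that the laws of $x^{(n)}$ under $f_d$, for $0\le d\le\frac12-\frac1M$, are all within $o(1)$ of one another in total variation. In particular, a short memory series is asymptotically indistinguishable from one at the edge of nonstationarity.

## 6 Discussion

When performance is averaged over the prior, the fixed maximum order in Holan et al. (2009) can be raised to about $(n\log n)^{2/3}$ and no further. Beyond that point no other estimator helps, since the posterior mean already minimizes the Bayes risk. The boundedness conditions on the short memory factor in the broadband literature thus have statistical content: without them, the information $n/m$ can diverge while the data reveal nothing about $d$.

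The negative results concern parameters that are drawn from the prior or chosen adversarially for each $n$. They do not assert inconsistency at a fixed density of low order. The estimator of Section 3 serves to prove the upper bounds and is not proposed for practical use. We have not optimized the exponent $1/30$ or the powers of $\log\log n$. The exact powers, and the threshold for infinite variance priors ($\alpha\le1$), remain open.

## References

Beran, J. (1993). "Fitting long-memory models by generalized linear regression." *Biometrika*, 80: 817–822.

Boas, R. P. (1954). *Entire Functions*. New York: Academic Press.

Caffarelli, L. A. and Cabré, X. (1995). *Fully Nonlinear Elliptic Equations*. Providence: American Mathematical Society.

Dahlhaus, R. (1988). "Small sample effects in time series analysis: a new asymptotic theory and a new estimate." *The Annals of Statistics*, 16: 808–841.

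Giraitis, L., Robinson, P. M., and Samarov, A. (1997). "Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence." *Journal of Time Series Analysis*, 18: 49–60.

Gobet, E. (2001). "Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach." *Bernoulli*, 7: 899–912.

Holan, S., McElroy, T., and Chakraborty, S. (2009). "A Bayesian approach to estimating the long memory parameter." *Bayesian Analysis*, 4: 159–190.

Hurvich, C. M. and Brodsky, J. (2001). "Broadband semiparametric estimation of the memory parameter of a long-memory time series using fractional exponential models." *Journal of Time Series Analysis*, 22: 221–249.

Iouditsky, A., Moulines, E., and Soulier, P. (2001). "Adaptive estimation of the fractional differencing coefficient." *Bernoulli*, 7: 699–731.

Kovrijkine, O. (2001). "Some results related to the Logvinenko–Sereda theorem." *Proceedings of the American Mathematical Society*, 129: 3037–3047.

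Kruijer, W. and Rousseau, J. (2013). "Bayesian semi-parametric estimation of the long-memory parameter under FEXP-priors." *Electronic Journal of Statistics*, 7: 2947–2969.

Moulines, E. and Soulier, P. (1999). "Broadband log-periodogram regression of time series with long-range dependence." *The Annals of Statistics*, 27: 1415–1439.

Pötscher, B. M. (2002). "Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters." *Econometrica*, 70: 1035–1065.

Rousseau, J., Chopin, N., and Liseo, B. (2012). "Bayesian nonparametric estimation of the spectral density of a long or intermediate memory Gaussian process." *The Annals of Statistics*, 40: 964–995.

Salem, R. and Zygmund, A. (1954). "Some properties of trigonometric series whose terms have random signs." *Acta Mathematica*, 91: 245–301.

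von Bahr, B. and Esseen, C.-G. (1965). "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$." *The Annals of Mathematical Statistics*, 36: 299–303.

## Appendix A - Polynomial Inequalities

The first lemma is a local version of the argument behind the Logvinenko–Sereda inequality of Kovrijkine (2001). We use it for both the upper and the lower bounds.

**Lemma A.** *(i) Let $E\subset[x-3a,x+3a]$ be closed, with Lebesgue measure $|E|\ge\gamma a$, where $0<\gamma\le1$. For each integer $\nu\ge1$ there are $\nu+1$ distinct points of $E$ such that any algebraic polynomial $T$ of degree at most $\nu$, bounded by $\varepsilon$ at these points, satisfies*

$$|T(z)|+a|T'(z)|\le\varepsilon(C/\gamma)^\nu\qquad\text{for complex }z\text{ with }|z-x|\le9a .$$

*(ii) Let $Q$ be entire of exponential type at most $\tau$, with $|Q|\le B$ on $\mathbb R$ and $Q(x_0)\ne0$ for a real $x_0$. Let $\tau a\ge1$ and $\nu=\lceil C_0\tau a\rceil$, where $C_0$ is a suitable absolute constant. There is a real $x_1$ with*

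$$|x_1-x_0|\le\frac{\log^2(B/|Q(x_0)|)}{\tau^2a}$$

*and the following property. If $T$ is entire and $Q-T$ has at least $\nu$ distinct zeros in $[x_1-3a,x_1+3a]$, then*

$$|Q(x_0)|\le4\max_{|z-x_1|\le9a}|T(z)| .$$

*Proof.* (i) Choose $z_0<\dots<z_\nu$ in $E$ that divide its measure into $\nu$ equal parts. Then $|z_i-z_j|\ge|i-j|\gamma a/\nu$. For $|z-x|\le10a$, Lagrange's formula gives

$$|T(z)|\le\varepsilon\sum_{i=0}^\nu\frac{(13\nu/\gamma)^\nu}{i!\,(\nu-i)!}\le\varepsilon(26e/\gamma)^\nu .$$

Cauchy's estimate bounds $T'$.

(ii) Let $x_1$ maximize $|Q(x)|\exp(-\tau\sqrt{a|x-x_0|})$ over $\mathbb R$, and put $A=|Q(x_1)|$. Comparison with $x=x_0$ gives $A\ge|Q(x_0)|$ and the bound on $|x_1-x_0|$. Subadditivity of the square root gives

$$|Q(x)|\le A\exp\big(\tau\sqrt{a|x-x_1|}\big),\qquad x\in\mathbb R .$$

A function of exponential type at most $\tau$ that is bounded on $\mathbb R$ satisfies

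$$\log|Q(x+iy)|\le\tau|y|+\frac1\pi\int\frac{|y|\log|Q(t)|}{(t-x)^2+y^2}\,\mathrm dt$$

(Boas 1954, chap. 6). Hence $|Q|\le Ae^{C\tau a}$ on the disc $|z-x_1|\le9a$.

Let $A_T$ be the maximum of $|T|$ on this disc. The zeros of $Q-T$ lie within a third of its radius from the center, so Jensen's formula gives

$$|(Q-T)(x_1)|\le3^{-\nu}(Ae^{C\tau a}+A_T).$$

For large $C_0$ this implies $A\le A/2+2A_T$. ∎

**Proof of Lemma 1.** Orthonormalize $1,e^{i\lambda},\dots,e^{i(n-1)\lambda}$ with respect to the weight $f$, obtaining $P_1,\dots,P_n$. Then $K=f\sum_j|P_j|^2$, so $\langle K\rangle=n$. By Bessel's inequality,

$$2E\,S(r)^2=\operatorname{tr}\{\Sigma^{-1}\Sigma(rf)\}^2=\sum_{j,k}|\langle rP_j\overline{P_k}f\rangle|^2\le\sum_j\langle r^2|P_j|^2f\rangle=\langle r^2K\rangle.\qquad∎$$

**Proof of Lemma 2.** Take $f=\exp(d\Lambda+g)$, and note that $e^{d\Lambda}\ge1/2$. The hypotheses force $\log2n\le D\le G$. Let $P$ be as in the definition of $K$, and suppose that $|P(\lambda)|^2>e^{-g(\lambda)-D}$.

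We have $\|P\|^2\le n\langle|P|^2\rangle\le2ne^G$, so $\log(\|P\|/|P(\lambda)|)\le2G$. Lemma A(ii), with $\tau=n$ and $x_0=\lambda$, gives a point $x_1$ with $|x_1-\lambda|\le4G^2/(n^2a)$.

By hypothesis, $[x_1-3a,x_1+3a]$ contains a closed interval $I$ of length $w$ on which $f\ge\frac12e^{g(\lambda)+2D}$. Thus $\int_I|P|^2\le4\pi e^{-g(\lambda)-2D}$. By Markov's inequality and $w\ge1/n$,

$$|P|^2\le8\pi n\,e^{-g(\lambda)-2D}$$

on a closed set $E\subset I$ of measure at least $w/2$.

Let $T$ interpolate $P$ at the points of $E$ given by Lemma A(i). The two parts of that lemma yield

$$|P(\lambda)|^2\le128\pi n\,(Ca/w)^{2\nu}e^{-g(\lambda)-2D},\qquad\nu\le Cna .$$

For large $C_*$, the right side is at most $e^{-g(\lambda)-D}$. This contradiction proves the lemma. ∎

**Proof of Lemma 3.** Since $\Lambda'=-\cot(\lambda/2)$, we have

$$\Lambda_m'=-\sin\lambda\,\frac{1-\omega_m}{1-\cos\lambda}.$$

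The function $1-\omega_m$ is a polynomial in $\cos\lambda$ that vanishes at $\cos\lambda=1$. Hence $\Lambda_m'$ is an odd trigonometric polynomial of degree at most $m/2$.

Next, $\Lambda+\log4=\int_{|\lambda|}^\pi\cot(x/2)\,\mathrm dx$ and $0\le\omega_m\le1$. So both $\Lambda-\Lambda_m$ and $\Lambda_m+\log4$ lie between $0$ and $\Lambda+\log4$. This bounds $\langle\Lambda_m^2\rangle$, and then $\|\Lambda_m\|$ by the Cauchy–Schwarz inequality. As $\langle\Lambda\rangle=0$, it also bounds the cosine coefficients by $2\log4<3$.

Finally, (2) gives $\omega_m\le m^{-10}$ on $h_m\le|\lambda|\le\pi$, where $\Lambda=O(\log m)$. ∎

## Appendix B - Consistency

**Proof of Proposition 1.** We use the notation of Section 3 and take $n$ large. By (3),

$$1\le Mh\le CL/(\log L)^2,\qquad\pi/N'\le CL^2/M,\qquad N\ge N'\ge2 .$$

*Shape of the filtered density.* Let $f\in\mathcal F_n(H,M)$ and $y\in[2h,L^3/M]$. Put $\phi=g-(1-d)\Lambda$, so that $F_y=e^{b_0}W(\cdot-y)e^\phi$. By (2),

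$$cqN^2\le-(\log W)''\le CqN^2\quad\text{and}\quad|(\log W)'|\le Cn\qquad\text{on }[-h,h]. \tag{B.1}$$

We have $e^{\phi(y)}\ge e^{-2H}$. For $h/2\le|\lambda-y|\le\pi/N'$, (2) and (B.1) give $W(\lambda-y)\le e^{-cq}$, while $e^{\phi(\lambda)}\le4e^H$. For $\pi/N'\le|\lambda-y|\le\pi$, we have $W(\lambda-y)\le2^{-qL}$ and $e^{\phi(\lambda)}\le4e^{HL}$. We can therefore fix $C_1$ so that

$$F_y(\lambda)\le e^{-H}\|F_y\|\qquad\text{for }h/2\le|\lambda-y|\le\pi. \tag{B.2}$$

Put $\kappa=CM^2HL$, so that $\kappa\le n^{1.8}$ by (3). For a suitable $C$, Bernstein's inequality gives $|\phi''|\le\kappa$ on $[h,\pi]$, and $v=\log(\|F_y\|/F_y)\ge0$ satisfies $|v''|\le\kappa$ on $[y-h,y+h]$.

A Taylor expansion with step $\kappa^{-1/2}\le h/2$ now gives $|v'|\le\sqrt\kappa\,(v+1/2)$ on $[y-h/2,y+h/2]$. Hence $|F_y'|\le\sqrt\kappa\,\|F_y\|$ there. Together with (B.2), this shows that

$$|F_y(\lambda)-F_y(\lambda')|\le\big(n^{0.9}|\lambda-\lambda'|+e^{-H}\big)\|F_y\|\qquad\text{for all }\lambda,\lambda'. \tag{B.3}$$

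*The true density is compatible.* The function $E\widehat F_y$ is a Fejér mean of $F_y$. By (B.3),

$$\|E\widehat F_y-F_y\|\le Cn^{-0.04}L\,\|F_y\|.$$

For fixed $\lambda$, $\widehat F_y(\lambda)$ is a Hermitian form in the $Z_t$ whose matrix has squared Frobenius norm at most $2J/n_0$. The real and imaginary parts of the $Z_t$ form a centered Gaussian vector with covariance at most $\|F_y\|$ times the identity. The standard deviation of $\widehat F_y(\lambda)$ is therefore at most $Cn^{-0.03}\|F_y\|$.

Every fixed $L^s$ norm of a centered Gaussian quadratic form is bounded by a constant times its standard deviation. Apply Markov's inequality with $s=1000$, and take a union bound over $y\in\mathcal Y$ and a $\lambda$-grid of mesh $n^{-2}$. By Bernstein's inequality, $\|\widehat F_y-E\widehat F_y\|$ is at most twice its maximum on that grid. It follows that the true density is compatible with probability at least $1-Cn^{-6}$.

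*Compatible densities agree on a thick set.* Let $f_1$ and $f_2$ be compatible. Put $\varepsilon=n^{-1/50}$ and $\Delta=\log(f_2/f_1)$, and let $F_y$ and $\phi$ refer to $f_1$. For $y'\in\mathcal Y$, compatibility gives

$$\|F_{y'}(e^\Delta-1)\|\le3\varepsilon\|F_{y'}\|.$$

Let $x$ maximize $F_y$ for an arbitrary $y\in[2h,L^3/M]$, and let $y'$ be the nearest grid point. By (B.2), the maximizers of $F_y$ and $F_{y'}$ lie within $h$ of both $y$ and $y'$. At such points $F_y/F_{y'}=1+O(1/n)$, by (B.1). Hence $F_{y'}(x)\ge\|F_{y'}\|/2$, and so $|\Delta(x)|\le7\varepsilon$.

Let $Y\subset[2h,L^3/M]$ be a closed interval of length $h$. Let $E_Y$ be the closed set of all maximizers of $F_y$, $y\in Y$. We bound its measure by the contact set argument of Alexandrov, Bakelman and Pucci (Caffarelli and Cabré 1995, chap. 3).

A maximizer $x$ of $F_y$ satisfies $\phi'(x)+(\log W)'(x-y)=0$. For two such pairs $(x,y)$ and $(\bar x,\bar y)$, (B.1) gives

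$$cqN^2\,|(x-y)-(\bar x-\bar y)|\le\kappa|x-\bar x| .$$

Since $\kappa/(qN^2)\le CL(Mh)^2\le CL^3$, we obtain $|y-\bar y|\le CL^3|x-\bar x|$. Thus $Y$ is a Lipschitz image of $E_Y$, and

$$|E_Y|\ge ch/L^3,\qquad|\Delta|\le7\varepsilon\ \text{ on }E_Y. \tag{B.4}$$

*Continuation to the pole.* Consider

$$Q(\lambda)=\sin(\lambda/2)\Delta'(\lambda)=(d_1-d_2)\cos(\lambda/2)+\sin(\lambda/2)\,(g_2-g_1)'(\lambda).$$

This is an even entire function of type at most $2M$. It is bounded by $n^2$ on $\mathbb R$, and $Q(0)=d_1-d_2$.

Suppose that $|d_1-d_2|\ge1/n$. Apply Lemma A(ii) with $x_0=0$, $\tau=2M$ and $a=2h$. Then $|x_1|\le9L^2/M$, and by evenness we may take $x_1\ge0$.

Choose $Y=[x_1+2h,x_1+3h]$. By (B.2), $E_Y\subset[x_1+h,x_1+3a]$. Let $T$ interpolate $\Delta$ at the $\nu+1$ points of $E_Y$ given by Lemma A(i). By Rolle's theorem, $Q(z)-\sin(z/2)T'(z)$ has $\nu$ distinct zeros between these points. On the disc $|z-x_1|\le9a$ we have $|\sin(z/2)|\le CL^2a$. Lemma A and (B.4) therefore give

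$$|d_1-d_2|\le CL^2\varepsilon\,(CL^3)^\nu,\qquad\nu\le CL/(\log L)^2 .$$

The bound is $n^{-1/50+o(1)}$. So the memory parameters of any two compatible densities differ by at most $n^{-1/60}$. Since the true density is compatible with probability at least $1-Cn^{-6}$, the proposition follows. ∎

**Proof of Theorem 2(a).** The risk is nondecreasing in $M$. Apply Proposition 1 with $H=M=\lfloor(n\log n)^{1/2}/\log\log n\rfloor$, noting that $\|g\|\le M$. ∎

For Theorem 1(a) we need a local form of the inequality of Salem and Zygmund (1954).

**Lemma B.** *Let $b_1,\dots,b_m$ be independent and symmetric, and put $B^2=\sum_{k=1}^m b_k^2$. If $A\ge3$ and $I$ is an interval of length at most $A/m$, then*

$$P\Big\{\max_I\big(|g|+|g'|/m\big)>CB\sqrt{\log A}\Big\}\le1/A .$$

*Proof.* Condition on the $|b_k|$, and put $s=2\log A$. Khintchine's inequality gives $E|g^{(j)}(\lambda)|^s\le(m^jB\sqrt s)^s$. Also,

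$$\max_I|g|^s\le|I|^{-1}\int_I|g|^s+s\int_I|g|^{s-1}|g'| .$$

By Hölder's inequality, the right side has mean at most $(1+sA)(B\sqrt s)^s$. The same bound holds for $g'/m$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1(a).** Put $M_0=\lfloor(n\log n)^{2/3}(\log\log n)^{-2}\rfloor$ and $H=\lceil\sqrt{M_0}\log\log n\rceil$. This pair satisfies (3).

Uniformly in $m\le M_0$, Markov's inequality shows that $B^2\le M_0\sqrt{\log\log n}$ with probability tending to one. Lemma B, with $A=2L^4$ and with $A=2\pi M_0$, then gives $P\{f\in\mathcal F_n(H,M_0)\}\to1$. The posterior mean minimizes the Bayes risk, so

$$E(\widehat d-d)^2\le E(\widetilde d-d)^2\le Cn^{-1/30}+P\{f\notin\mathcal F_n(H,M_0)\}\to0.\qquad∎$$

## Appendix C - Lower Bounds

In this appendix $m$ is large, $L=\log m$, $\ell=\log\log m$ and $h=h_m$. We use the elementary bound

$$\langle(1+\Lambda^2)e^{d\Lambda}\rangle\le C(1-2d)^{-3}\le Cm^3,\qquad0\le d\le\tfrac12-\tfrac1m. \tag{C.1}$$

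**Proof of Theorem 2(b).** By monotonicity, it suffices to take $m=M$ as in (4). Put $H=M/(16R)$.

Since $\omega_{M,1}=M^{-1}\sum_{|k|<M}(1-|k|/M)e^{ik\lambda}$, the cosine coefficients of $g_*$ are at most $4RH/M=1/4$ in absolute value. By Lemma 3, every $f_d$ has $|b_k|\le1$ for $k\ge1$.

We have $\omega_{M,1}(x)\le\pi^2/(Mx)^2$ for $|x|\le\pi$, and $Ma\to\infty$. Therefore $0\le g_*\le2H$, and $g_*\le H/4$ on $[-h,h]$. Within $1/M$ of each center $ja$, we have $g_*\ge3H/4$. Also $\|\Lambda_M\|=o(H)$.

Apply Lemma 2 to $g_*-(d-\frac14)\Lambda_M$, with $G=3H$, $D=H/5$ and $w=1/M$. Here $na\asymp M/\ell^4$ and $H\asymp M/\ell^{2.8}$, so

$$na\log(ea/w)\asymp M/\ell^3=o(D),\qquad4G^2/(n^2a)\asymp a\ell^{2.4}=o(Ra).$$

The hypotheses thus hold for all $0<|\lambda|\le h$, and $K\le e^{d\Lambda-D}$ there.

The score of the family $f_d$ is $S(\Lambda-\Lambda_M)$. By Lemmas 1 and 3 and (C.1), its variance is at most

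$$nM^{-18}+CM^3e^{-D}=o(1),$$

uniformly for $d\le\frac12-\frac1M$. The derivative in $d$ of the probability of any event is bounded by the standard deviation of the score. Hence all these laws are within $o(1)$ of one another in total variation.

If two parameter values $d_0,d_1$ give laws at total variation distance $t$, the average of the two risks of any estimator is at least $(1-t)(d_1-d_0)^2/4$. Taking $d_0=0$ and $d_1=\frac12-\frac1M$ completes the proof. ∎

**Proof of Proposition 2.** Discarding observations cannot increase total variation, so we may assume $n=\lfloor m^{3/2}/(L\ell^8)\rfloor$. Let $\sigma^2$ be the variance of $p$, and write $b=(b_0,\dots,b_m)$. Define

$$s=\sigma\sqrt{m/2},\qquad\xi=g/s,\qquad e^{u^2/2}=L\ell^4,\qquad a=L\ell^6/m ,$$

with $u>0$. Then $u^2\sim2\ell$ and $na\asymp\sqrt m/\ell^2$.

*A criterion for hidden frequencies.* Let $U(y)$ be the largest of

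$$\begin{aligned}
U_1(y)&=u\Big(\max_{|\lambda-y|\le h}\xi(\lambda)-u\Big),\\
U_2(y)&=4+u\Big(u-\min_{|x-y|\le L^3a}\ \max_{|\lambda-x|\le a}\xi(\lambda)\Big),\\
U_3&=\|\xi\|-L+1 .
\end{aligned}$$

The function $U$ is even and periodic in $y$. Each $\xi(\lambda)$ is $(\sqrt2/\sigma)$-Lipschitz in $b$ for the Euclidean norm, so $U(y)$ is $Cu$-Lipschitz in $b$. We claim that

$$U(y)<1\quad\Longrightarrow\quad K\le e^{d\Lambda-D}\ \text{ a.e. on }[y-h,y+h],\qquad D=s/(2u). \tag{C.2}$$

Indeed, suppose $U(y)<1$. Then $\|\xi\|\le L$, and $\xi\le u+1/u$ on $[y-h,y+h]$. For each $x$ with $|x-y|\le L^3a$, the interval $[x-a,x+a]$ contains a point where $\xi\ge u+3/u$. By Bernstein's inequality, $\xi\ge u+2/u$ on an interval of length $w=1/(mL^2)$ around that point. With $G=sL$, we have

$$na\log(ea/w)\asymp\sqrt m/\ell=o(D),\qquad h+4G^2/(n^2a)\le CaL^2\ell^4\le L^3a .$$

Lemma 2 now gives (C.2).

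*Each frequency is hidden with high probability.* We show that, uniformly in $y$,

$$P\{U(y)\ge0\}\le C\ell^{-3}. \tag{C.3}$$

For independent centered variables and $1\le r\le2$, we have $E|\sum X_k|^r\le2\sum E|X_k|^r$ (von Bahr and Esseen 1965). With $r=1+\delta/2$, this gives $P(\sum_{k=1}^m b_k^2>2\sigma^2m)\le Cm^{-\delta/2}$. By Lemma B, outside an event of probability $C/L$, we then have $U_3<0$ and $|\xi'|\le C_2mu$ on $[y-h,y+h]$, for a constant $C_2$.

Let $\xi^\circ$ be defined like $\xi$, but with $\mathcal N(0,\sigma^2)$ coefficients. For any points $\lambda_1,\dots,\lambda_J$ and any real $t$,

$$P\{\max_i\xi(\lambda_i)\le t\}\le P\{\max_i\xi^\circ(\lambda_i)\le t+1/u\}+C(Ju)^3m^{-\delta/2}, \tag{C.4}$$

and the same holds with $\xi$ and $\xi^\circ$ exchanged. To see this, use Lindeberg's method on $\prod_i\theta(u\{\xi(\lambda_i)-t\})$, where $\theta$ is smooth and decreases from $1$ to $0$ on $[0,1]$. The $j$th derivative of this product in $b_k$ is $O((Ju/\sqrt m)^j)$ for $j=2,3$. The second order Taylor remainder is thus $O((Ju|b_k|/\sqrt m)^{2+\delta})$. The first two moments match, so replacing the $m$ coefficients one at a time gives (C.4).

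For $U_1$, place a grid of mesh $1/(C_2mu^2)$ in $[y-h,y+h]$. It has $O(Lu^2)$ points. If the derivative bound holds and $U_1(y)\ge0$, then $\xi\ge u-1/u$ at some grid point. Now

$$\operatorname{var}\xi(\lambda)=1+\frac1m\sum_{k=1}^m\cos2k\lambda\le\min\Big\{2,\ 1+\frac1{m|\sin\lambda|}\Big\}.$$

Apply (C.4) with $J=1$. At a grid point with $m|\sin\lambda|\ge u^2$, the exceedance probability is at most $Ce^{-u^2/2}$. At each of the $O(u^4)$ remaining points, it is at most $Ce^{-u^2/4}\le CL^{-1/2}$. Summing gives $P\{U_1(y)\ge0\}\le C\ell^{-3}$.

For $U_2$, cover $\{\lambda:|\lambda-y|\le(L^3+1)a\}$ by $O(L^3)$ consecutive intervals of length $a$. If $U_2(y)\ge0$, then $\xi\le u+4/u$ throughout one of them. Each of these intervals contains $J=\lfloor ma/20\rfloor$ points of the form $2\pi j/m$ that lie strictly between the same two consecutive multiples of $\pi$. At those points, the values of $\xi^\circ$ are independent standard normal variables. The probability that they are all at most $u+5/u$ is at most

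$$\exp(-cJe^{-u^2/2}/u)\le\exp(-c\ell^{3/2}).$$

Since $L^3=e^{3\ell}$, (C.4) and a union bound complete the proof of (C.3).

*Offsetting a change in $d$.* Let

$$\chi(y)=\min\{1,\max(0,U(y))\},\qquad\bar\chi(\lambda)=\frac{\langle\omega_m(\lambda-\cdot)\,\chi\rangle}{\langle\omega_m\rangle},\qquad V=\Lambda_m\bar\chi .$$

Then $V=\sum_{k=0}^mv_k\cos k\lambda$, where $v=(v_0,\dots,v_m)$ is a bounded Lipschitz function of $b$.

Both $\chi(y)$ and its gradient in $b$ vanish when $U(y)<0$. Also $\bar\chi(\lambda)$ is an average of values of $\chi$. Parseval's identity, Jensen's inequality and (C.3) therefore give

$$\begin{aligned}
E|v|^2&\le2\langle\Lambda_m^2\rangle\sup_yE\chi(y)^2\le C\ell^{-3},\\
E\sum_{j,k}(\partial_jv_k)^2&\le2\langle\Lambda_m^2\rangle\sup_yE|\nabla_b\chi(y)|^2\le Cu^2\ell^{-3}\le C\ell^{-2},
\end{aligned} \tag{C.5}$$

where $\partial_j=\partial/\partial b_j$.

Consider the residual $r=\Lambda-V=(\Lambda-\Lambda_m)+\Lambda_m(1-\bar\chi)$. It satisfies $r^2\le C(1+\Lambda^2)$. Suppose that $U(0)<1$, and let $\mathcal V$ be the union of the intervals $[y-h,y+h]$ over all $y$ with $U(y)<1$.

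On $\mathcal V$, the bound (C.2) applies. If $\lambda\in[-\pi,\pi]\setminus\mathcal V$, then $|\lambda|>h$ and $\chi=1$ on $[\lambda-h,\lambda+h]$. Since $\omega_m\ge0$ has degree at most $m/2$ and $\omega_m(0)=1$, we have $\langle\omega_m\rangle\ge1/(m+1)$. Thus $1-\bar\chi(\lambda)\le(m+1)m^{-10}$, and Lemma 3 gives $|r(\lambda)|\le Cm^{-8}$.

By Lemma 1 and (C.1), for $d\le\frac12-\frac1m$ and every $b$ with $U(0)<1$,

$$E_{d,b}\,S(r)^2\le Cnm^{-16}+Cm^3e^{-D}\le m^{-2}. \tag{C.6}$$

*Integration by parts.* The last step is a finite dimensional form of the Malliavin approach to scores, as in Gobet (2001). Put

$$\mathcal D=\sum_{k=0}^m\{\psi(b_k)v_k-\partial_kv_k\}.$$

For bounded Lipschitz $F$, integration by parts against the prior gives $E(v\cdot\nabla F)=E(F\mathcal D)$. Two integrations by parts give

$$E\mathcal D^2=E\sum_k\psi'(b_k)v_k^2+E\sum_{j,k}\partial_jv_k\,\partial_kv_j .$$

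This identity holds for smooth $v$, and by mollification for bounded Lipschitz $v$. Since $\psi'$ is bounded, (C.5) yields $E\mathcal D^2\le C\ell^{-2}$.

Fix a measurable set $\mathcal A\subset\mathbb R^n$. Let $\Phi(d,b)=P_{d,b}(x^{(n)}\in\mathcal A)$ and $\zeta=1-\chi(0)$. By linearity of the score,

$$\partial_d\Phi=E_{d,b}\{1_{\mathcal A}S(r)\}+v\cdot\nabla_b\Phi .$$

The gradient $\nabla_b\Phi$ is bounded, by Lemma 1. The weight $\zeta$ vanishes unless $U(0)<1$, in which case (C.6) applies. We may therefore differentiate under the prior expectation, obtaining

$$\partial_dE(\zeta\Phi)=O(m^{-1})+E(\zeta\Phi\mathcal D)-E(\Phi\,v\cdot\nabla\zeta).$$

The second term is at most $(E\mathcal D^2)^{1/2}\le C/\ell$ in absolute value. The third is at most $Cu(E|v|^2)^{1/2}\le C/\ell$. Finally, $|P_d(\mathcal A)-E(\zeta\Phi)|\le E\chi(0)\le C\ell^{-3}$. Hence

$$|P_d(\mathcal A)-P_{d'}(\mathcal A)|\le C/\ell$$

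for all $\mathcal A$ and all $d,d'\in[0,\frac12-\frac1m]$. ∎

**Proof of Theorem 1(b).** With prior probability tending to one, $m\ge(n\log n)^{2/3}(\log\log n)^{11/2}$. For large $n$, every such $m$ satisfies the condition of Proposition 2.

Let $d'$ be an independent draw from $\Pi$. Then $P\{\max(d,d')>\frac12-\frac1m\}\to0$.

The quantity $E\|\Pi(\cdot\mid x^{(n)})-\Pi\|_{TV}$ is the total variation distance between the joint law of $(d,x^{(n)})$ and the product of its marginals. By convexity it is at most $E\|P_d-P_{d'}\|_{TV}$, where the two laws share the same $m$ and $\mu$. This tends to zero by Proposition 2.

Since $d$ is bounded, $\widehat d$ converges in mean square to the prior mean, which gives the last assertion. ∎
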